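\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{The price of cross-validation stability for classes of finite VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how stable an accurate learning algorithm can be. Stability is understood in the sense of \cite{COR10}: with high probability, and for all subsamples at once, the $L_1$ distance between the predictors trained on the subsample and on the whole sample is controlled by the fraction $p$ of deleted observations. For every class of VC dimension $V$, we construct an algorithm that has excess risk $\eps$ from $O(V/\eps^2)$ observations and modulus of stability of order $\min\{\sqrt V p/\eps,\sqrt{p/\eps},1\}$. At this sample size, the modulus is optimal at every $p$, already for halfspaces.

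The largest H\"older exponent with a dimension-free coefficient is then $1/2$. The best Lipschitz coefficient is of order $\sqrt V/\eps$, whereas uniform stability requires $V/\eps$. Larger samples can reduce it by at most the square root of a logarithm.
\end{abstract}

\section{Introduction and motivation}

A learning algorithm $\Phi$ turns a learning set $\D_n$ of $n$ independent observations, drawn from an unknown distribution $\PP$, into a predictor. It is accurate for a class $\CC$ of classifiers if its expected risk exceeds the best risk in $\CC$ by at most $\eps$, whatever $\PP$ is. This is possible when $\CC$ has finite Vapnik--Chervonenkis dimension $V$ and $n$ is at least of order $V/\eps^2$. The algorithm is stable if deleting part of the learning set changes few of its predictions.

Stability has served to analyse risk estimates since \cite{DW79}; see also \cite{BE02,KN02}. Cornec \cite{COR10} expresses it as a H\"older condition in total variation: deleting a fraction $p$ of the data should move the predictor by at most $\lambda(2p)^\alpha$. His \emph{cross-validation stability} requires this for all training sets of a cross-validation procedure simultaneously. For leave-$\upsilon$-out cross-validation, the deleted points may thus be chosen after looking at the data. His concentration inequalities and his splitting rule take $\lambda$ and $\alpha$ as given.

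This raises a question: \textit{which pairs $(\lambda,\alpha)$ can an accurate algorithm have?} We answer it for the $L_1$ distance $d_1$, which measures the proportion of predictions that change.

The closest results are the following.
\begin{itemize}
\item For the uniform distance, Dagan and Feldman \cite{DF20}, improving on \cite{DwF18}, learn any VC class so that one observation has influence $\widetilde O(V/(n\eps))$. This is nearly optimal for that distance. It gives the modulus $\widetilde O(Vp/\eps)$, which is, to our knowledge, the best bound available for $d_1$ under arbitrary deletions. It is vacuous beyond $p=\eps/V$.
\item Soloff, Barber and Willett \cite{SBW24} show that averaging over subsamples of size $m\le n/2$ makes the influence of one observation $O(\sqrt m/n)$ \emph{on average over that observation}; see also \cite{BS26}. This does not control the most influential observation, nor the most influential set.
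\item Block et al.\ \cite{BBDSW24} stabilize empirical risk minimization by perturbation or by a quadratic penalty. They measure stability on an auxiliary public sample, which is not subject to deletion.
\end{itemize}
Asymptotic $L_1$ stability of empirical risk minimizers is studied in \cite{CR06}, and minimax estimation under stability constraints in \cite{CLB26}. We know of no earlier lower bound for $d_1$ that grows with $V$. The usual hard distributions, uniform on a shattered set, do not give one, because each point can then be learned separately.

Our \textbf{main result} concerns the function
\[
\omega^\star(p)=\min\Big\{\frac{\sqrt V\,p}{\eps},\ \sqrt{\frac p\eps},\ 1\Big\}.
\]
For every class of VC dimension $V$ and every $n\ge CV/\eps^2$, there is an algorithm with excess risk at most $\eps$ such that, for every $\PP$,
\[
\Pr\Big(d_1(\psi_{-W},\psi_n)\le C\omega^\star(|W|/n)\text{ for all }W\Big)\ge1-\exp(-cn\eps/\sqrt V).
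\]
Here $\psi_n$ and $\psi_{-W}$ are the loss functions of the predictors trained with and without the observations indexed by $W$. Conversely, take halfspaces in $\R^V$ and $n$ of order $V/\eps^2$. Then every concave modulus of every accurate algorithm is at least $c\,\omega^\star$. Table \ref{chart} compares these orders with the earlier ones.

\begin{table}[ht]
\begin{center}
{\small
\begin{tabular}{lll}\hline
Deleted observations & Earlier upper bound & Upper and lower bound here\\\hline\hline
one, on average & $1/\sqrt n$ \cite{SBW24} & $1/\sqrt n$\\
the worst one & $\widetilde O(\sqrt{V/n})$ \cite{DF20} & $1/\sqrt n$\\
the worst $\upsilon$ & $\widetilde O(\upsilon\sqrt{V/n})$ \cite{DF20} & $\min\{\upsilon/\sqrt n,\ \sqrt\upsilon/(nV)^{1/4},\ 1\}$\\\hline
\end{tabular}}
\end{center}
\caption{Change in $d_1$ for algorithms with excess risk of order $\sqrt{V/n}$}
\label{chart}
\end{table}

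The gain of $\sqrt V$ comes from a symmetry. Our predictions are partial derivatives of one potential. The effect of observation $i$ on prediction $j$ can therefore be read as the effect of label $j$ on a single function attached to $i$. Bessel's inequality then bounds the total effect of \emph{each} observation.

Section 2 fixes the notation and defines the algorithm. Section 3 proves the upper and lower bounds and deduces the H\"older coefficients. The classical facts that we use are stated in Section 4.

\section{Notations and definitions}

\subsection{Risk and deletions}

Let $\D_n=(Z_i)_{i\in[n]}$, where $[n]=\{1,\ldots,n\}$ and the $Z_i=(X_i,Y_i)$ are i.i.d.\ with law $\PP$ on $\mathcal X\times\{-1,1\}$. An algorithm $\Phi$ maps an input and a finite sample, possibly empty, to a prediction $u\in[-1,1]$. The loss is $L(y,u)=(1-yu)/2$, the probability of error of a random label with mean $u$. The generalization error is $\widetilde R_n=\E[L(Y,\Phi(X,\D_n))\mid\D_n]$.

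\begin{definition}[Excess risk]
For a class $\CC$ of maps from $\mathcal X$ to $\{-1,1\}$, put
\[
\mathcal E_n(\Phi)=\sup_{\PP}\Big(\E\widetilde R_n-\inf_{h\in\CC}\PP(h(X)\ne Y)\Big).
\]
\end{definition}

For $W\subset[n]$, let $\D_{-W}$ be the learning set without the observations indexed by $W$. Let $\psi_n$ and $\psi_{-W}$ be the loss functions of the predictors trained on $\D_n$ and $\D_{-W}$. Their $L_1$ distance is
\[
d_1(\psi_{-W},\psi_n)=\PP|\psi_{-W}-\psi_n|=\tfrac12\E_X|\Phi(X,\D_{-W})-\Phi(X,\D_n)|.
\]

\subsection{Definitions and notations of stability}

A \emph{modulus} is a concave nondecreasing function $\omega$ on $[0,1]$ that vanishes at $0$ and nowhere else.

\begin{definition}[Stability coefficient]
The stability coefficient of $\Phi$ for the modulus $\omega$ is the random variable
\[
\Lambda_\omega=\max_{\emptyset\ne W\subset[n]}\frac{d_1(\psi_{-W},\psi_n)}{\omega(|W|/n)}.
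\]
We write $\Lambda_\alpha$ when $\omega(p)=(2p)^\alpha$, with $0<\alpha\le1$.
\end{definition}

The inequality $\Pr(\Lambda_\alpha\ge\lambda)\le\delta$ is the cross-validation weak stability of \cite{COR10}, for all procedures and all test sizes at once. Cross-validation strong stability asks for the same inequality when $Z_n$ is replaced by an arbitrary fixed point. Sure stability is the case $\delta=0$. Since $\Lambda_\alpha\le n$, the inequality implies $\E\Lambda_\alpha\le\lambda+n\delta$. We therefore state lower bounds for expectations.

\begin{definition}[Hypothesis stability]
The hypothesis stability of $\Phi$ is
\[
\beta_n(\Phi)=\sup_{\PP}\frac1n\sum_{i=1}^n\E\,d_1(\psi_{-\{i\}},\psi_n).
\]
\end{definition}

\begin{example}[Empirical risk minimization]
Let $\CC$ consist of the two constants, break ties in favour of $+1$, and let the labels be fair coins. With probability of order $n^{-1/2}$, deleting $Z_1$ reverses the majority, and then $d_1=1$. Without conditions on $\PP$, empirical risk minimization is thus not stable with an exponentially small $\delta$.
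\end{example}

\begin{example}[Averaged perturbed least squares]\label{ex:algo}
Fix an integer $m\ge V$ and put $\gamma=\sqrt{V/m}$. For a finite list of inputs $(x_j)_{j\in J}$, let $\KK_J\subset[-1,1]^J$ be the convex hull of the vectors $(h(x_j))_{j\in J}$, $h\in\CC$. For $\xi\in\R^J$, define
\[
F_J(\xi)=\max_{u\in\KK_J}\Big(\langle\xi,u\rangle-\frac\gamma2\|u\|^2\Big).
\]
The maximizer $u^J(\xi)$ is the Euclidean projection of $\xi/\gamma$ on $\KK_J$, so it is Lipschitz in $\xi$. The function $F_J$ is convex and $\nabla F_J=u^J$.

Given observations $(x_j,y_j)_{j\in S}$ and an input $x$:
\begin{enumerate}
\item Append $x$ to the list, with a new index $0$ and the label $y_0=0$.
\item Add to each label an independent noise $\zeta_j$ with density $\frac12e^{-|t|}$.
\item Put $\varphi_S(x)=\E_\zeta\,u_0^{S\cup\{0\}}(y+\zeta)$.
\end{enumerate}
The prediction $\Phi_m(x,\D)$ is the average of $\varphi_S(x)$ over all subsamples $S$ of $\D$ of size $m$. It is $0$ if $\D$ has fewer than $m$ elements. The parameter $m$ stays fixed when observations are deleted.
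\end{example}

The ingredients of $\Phi_m$ are known. Predicting with the gradient of a randomly smoothed maximum is standard in online learning \cite{ALST14}. Appending the input with label $0$ comes from \cite{VOV01,AW01}, and the final average is bagging.

The notation is collected in Table \ref{notations}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lll}\hline
Name & Notation & Definition\\\hline\hline
Deleted fraction & $p$ & $|W|/n$\\
Penalty & $\gamma$ & $\sqrt{V/m}$\\
Modulus of $\Phi_m$ & $\omega_m(p)$ & $\min\{p\sqrt m,\sqrt{p/\gamma},1\}$\\
Oversampling factor & $K$ & $\max\{1,n\eps^2/V\}$\\\hline
\end{tabular}
\end{center}
\caption{Main notations}
\label{notations}
\end{table}

\section{Results for stable learning of a VC class}

\subsection{Hypotheses $\mathcal H$}

The class $\CC$ has finite VC dimension $V\ge1$, and its trace on a finite list of inputs depends measurably on the list. The accuracy satisfies $0<\eps\le1/200$. Nothing is assumed about $\PP$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line.

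\subsection{Strong stability}

We begin with two deterministic leave-one-out inequalities. The first contains the symmetry described in the introduction.

\begin{lemma}[Influence of a set]\label{lem:infl}
Let $(x_j,y_j)_{j\in J\cup B}$ be arbitrary observations, with $J$ and $B$ disjoint and $|B|=b$. For $j\in J$, put
\[
\Delta_j=\varphi_{(J\cup B)\setminus\{j\}}(x_j)-\varphi_{J\setminus\{j\}}(x_j).
\]
Then $\sum_{j\in J}\Delta_j^2\le25\min\{b^2,b/\gamma\}$.
\end{lemma}

{\bfseries Proof}

Let $\xi=y+\zeta\in\R^{J\cup B}$, and let $\xi^{(j)}$ be $\xi$ with its $j$-th coordinate replaced by $\zeta_j$. With respect to the law of $\xi$, the law of $\xi^{(j)}$ has density
\[
\ell_j=\exp(|\xi_j-y_j|-|\xi_j|)\le e.
\]
Put $G(\xi)=F_{J\cup B}(\xi)-F_J(\xi_J)$. By the definition of $\varphi$,
\[
\Delta_j=\E\,\partial_jG(\xi^{(j)}).
\]
The objective defining $F_{J\cup B}$ splits as $Q_J(u_J)+Q_B(u_B)$, where $Q_I(w)=\langle\xi_I,w\rangle-\frac\gamma2\|w\|^2$. On $[-1,1]^B$ we have
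\[
|Q_B|\le M:=\sum_{i\in B}(|\xi_i|+\tfrac12).
\]
Since $\KK_J$ is the coordinate projection of $\KK_{J\cup B}$, it follows that $|G|\le M$. Also $\E\xi_i^2=3$, so $\E M^2\le(\sqrt3+\frac12)^2b^2\le5b^2$.

\begin{enumerate}
\item \textbf{The bound in $b^2$}

Integrate by parts in $\zeta_j$, using (\ref{eq:laplace}), and change measure:
\[
\Delta_j=\E[\sgn(\zeta_j)G(\xi^{(j)})]=\E[\chi_jG(\xi)],\qquad\chi_j:=\sgn(\xi_j)\ell_j.
\]
The $\chi_j$ are independent. They satisfy $\E\chi_j=\E\sgn(\zeta_j)=0$ and $\E\chi_j^2\le e\,\E\ell_j=e$. The function $G$ is the same for all $j$, so Bessel's inequality gives
\[
\sum_{j\in J}\Delta_j^2\le e\,\E G(\xi)^2\le5eb^2\le25b^2.
\]

\item \textbf{The bound in $b/\gamma$}

Let $u=u^{J\cup B}(\xi)$, and choose $u'\in\KK_{J\cup B}$ with $u'_J=u^J(\xi_J)$. Strong concavity of $Q_J$, followed by optimality of $u$, gives
\[
\frac\gamma2\|u_J-u'_J\|^2\le Q_J(u'_J)-Q_J(u_J)\le Q_B(u_B)-Q_B(u'_B)\le2M.
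\]
Thus $\sum_{j\in J}(\partial_jG(\xi))^2\le4M/\gamma$. By Jensen's inequality and $\ell_j\le e$, we have $\Delta_j^2\le e\,\E(\partial_jG(\xi))^2$. Summing over $j$ gives the bound $4e\sqrt5\,b/\gamma\le25b/\gamma$.
\end{enumerate}

$\Box$

\begin{lemma}[Leave-one-out accuracy]\label{lem:acc}
For arbitrary observations $(x_j,y_j)_{j\in J}$ and every $h\in\CC$,
\[
\sum_{j\in J}y_j\varphi_{J\setminus\{j\}}(x_j)\ge\sum_{j\in J}y_jh(x_j)-\frac\gamma2|J|-2eC_0\sqrt{V|J|},
\]
where $C_0$ is the constant of Theorem \ref{th:rad}.
\end{lemma}

{\bfseries Proof}

Let $u=u^J(y+\zeta)$ and identify $h$ with its trace. Compare the objective at $u$ and at $h$, and take expectations:
\begin{equation}\label{eq:in}
\E\langle y,u\rangle\ge\langle y,h\rangle-\frac\gamma2|J|-\E\langle\zeta,u\rangle.
\end{equation}
Fix $j$ and put $w(t)=\E[u_j\mid\zeta_j=t]$. This function is bounded and Lipschitz. It is nondecreasing because $F_J$ is convex. We have $\E u_j=\E w(\zeta_j)$ and $\varphi_{J\setminus\{j\}}(x_j)=\E w(\zeta_j-y_j)$. A shift by $s\ge0$ in either direction multiplies the Laplace density by at most $e^s$. Hence, using $w'\ge0$ and then (\ref{eq:laplace}),
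\begin{align*}
y_j\big(\E u_j-\varphi_{J\setminus\{j\}}(x_j)\big)&=\int_0^1\E w'(\zeta_j-sy_j)\,ds\\
&\le(e-1)\E w'(\zeta_j)\le(e-1)\E[\zeta_ju_j].
\end{align*}
Sum over $j$ and combine with (\ref{eq:in}). It remains to show that $\E\langle\zeta,u\rangle\le2C_0\sqrt{V|J|}$. Write $\zeta_j=\sgn(\zeta_j)\int_0^\infty1_{\{|\zeta_j|>t\}}dt$ and apply Theorem \ref{th:rad} given the $|\zeta_j|$. With Jensen's inequality, this yields
\[
\E\max_{h\in\CC}\langle\zeta,h\rangle\le\int_0^\infty C_0\sqrt{V|J|e^{-t}}\,dt=2C_0\sqrt{V|J|}.
\]

$\Box$

We now pass from the sample to the distribution. Turning a leave-one-out bound into a bound in expectation is classical \cite{HLW94}. The idea that aggregation upgrades it to high probability is taken from \cite{ACSZ23}, where the aggregation is over nested samples.

\begin{theorem}[Cross-validation strong stability]\label{th:upper}
Assume $\mathcal H$ and $V\le m\le n/4$. Then $\mathcal E_n(\Phi_m)\le C_1\sqrt{V/m}$, with $C_1=\frac14+eC_0$. Moreover, for every $\PP$,
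\[
\Pr(\Lambda_{\omega_m}>88)\le\exp(-n/\sqrt m)\qquad\text{and}\qquad\E\Lambda_{\omega_m}\le89.
\]
These two inequalities remain true when $Z_n$ is replaced by any fixed point.
\end{theorem}

{\bfseries Proof}

The loss is affine in the prediction, so $\Phi_m$ has the same expected risk as $\varphi_S$ with $|S|=m$. Apply Lemma \ref{lem:acc} to $m+1$ independent observations, take expectations, and divide by $2(m+1)$. This bounds $\mathcal E_n(\Phi_m)$.

For stability, we use only that $Z_1,\ldots,Z_{n-1}$ are i.i.d.\ and independent of $Z_n$. If $p>1/4$, then $\omega_m(p)\ge1/4$ and there is nothing to prove. Fix a nonempty $W$ with $|W|=np\le n/4$, and put $\bar\omega=\min\{p\sqrt m,\sqrt{p/\gamma}\}$. There are four steps.

\begin{enumerate}
\item \textbf{The subsamples are coupled}

Draw an $m$-subset $S$ of $[n]$ uniformly. Put $A=S\setminus W$, $B=S\cap W$ and $b=|B|$. Draw a $b$-subset $B'$ of $[n]\setminus(W\cup A)$ uniformly. Then $S'=A\cup B'$ is a uniform $m$-subset of $[n]\setminus W$. Write $\E_*$ for the average over these index sets, with the data fixed. Define
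\[
H=\tfrac12|\varphi_S-\varphi_{S'}|,\qquad T=[n]\setminus(W\cup S'),\qquad\widehat H=\frac1{|T|}\sum_{j\in T}H(X_j).
\]
Then $0\le H\le1$ and $|T|\ge n/2$. Also $H=0$ when $b=0$, and
\[
d_1(\psi_{-W},\psi_n)\le\E_*\PP H.
\]

\item \textbf{The change on the held-out points is always small}

Draw $j$ uniformly in $T$ and put $J=A\cup\{j\}$. Given $(B,B',J)$, the index $j$ is uniform in $J$. Apply Lemma \ref{lem:infl} to $(J,B)$ and to $(J,B')$. By the triangle and Cauchy--Schwarz inequalities, the conditional mean of $H(X_j)$ is at most
\[
\frac{5\min\{b,\sqrt{b/\gamma}\}}{\sqrt{m-b+1}}.
\]
If $b\le m/2$, this is at most $8\min\{b,\sqrt{b/\gamma}\}/\sqrt m$. If $b>m/2$, the latter quantity exceeds $1$, so it still bounds the conditional mean. It is concave in $b$, and $\E_*b=pm$. Therefore, for every learning set,
\[
\E_*\widehat H\le8\bar\omega.
\]

\item \textbf{The change under $\PP$ is small with high probability}

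Fix the index sets. The function $H$ depends only on observations outside $T$, and $T\setminus\{n\}$ has at least $n/4$ elements. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\PP e^{-H}\le e^{-\PP H/2}$. Conditioning on the observations outside $T$ gives
\[
\E\exp\big(n(\PP H/8-\widehat H)\big)\le\E\exp\sum_{j\in T\setminus\{n\}}\big(\PP H/2-H(X_j)\big)\le1.
\]
Let $\pi\le\min\{1,pm\}$ be the probability that $b\ge1$. Average the last inequality over the index sets with $b\ge1$. By Jensen's inequality,
\[
\E\exp\Big(\frac n\pi\,\E_*(\PP H/8-\widehat H)\Big)\le1.
\]
Markov's inequality and step 2 show that, with probability at least $1-e^{-q}$,
\[
d_1(\psi_{-W},\psi_n)\le64\bar\omega+8\pi q/n.
\]

\item \textbf{The bound holds for all $W$ at once}

Take $q=np\ln(2e/p)+n/\sqrt m$. There are at most $(en/\upsilon)^\upsilon$ sets of size $\upsilon$. The total probability of failure is thus at most $\sum_{\upsilon\ge1}2^{-\upsilon}e^{-n/\sqrt m}=e^{-n/\sqrt m}$. Since $p\ln(2e/p)\le2\sqrt p$, separating the cases $pm\le1$ and $pm>1$ gives
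\[
\frac{\pi q}n\le\min\{1,pm\}\Big(2\sqrt p+\frac1{\sqrt m}\Big)\le3\min\{p\sqrt m,\sqrt p\}\le3\bar\omega.
\]
As $d_1\le1$, we conclude that $\Lambda_{\omega_m}\le88$ outside the failure event.
\end{enumerate}

Finally, we always have $\Lambda_{\omega_m}\le1/\omega_m(1/n)=n/\sqrt m$. The inequality $te^{-t}\le1$ gives the bound on the expectation.

$\Box$

Choose $m=\lceil C_1^2V/\eps^2\rceil$ and $n\ge8C_1^2V/\eps^2$. Then $\mathcal E_n(\Phi_m)\le\eps$ and $\omega_m\le C\omega^\star$. This is the upper bound announced in the introduction.

\subsection{Weak stability}

We turn to lower bounds, which assume stability only in expectation. In this subsection, $\CC$ is the class of halfspaces $x\mapsto\sgn\langle\theta,x\rangle$ in $\R^V$, with $\sgn(0)=1$. Its VC dimension is $V$. The algorithm is arbitrary and need not output halfspaces.

We adapt the fingerprinting, or score, method of differential privacy \cite{BUV14,CWZ23}. We choose so many inputs that none can be learned from its own labels, so an accurate algorithm must transfer information between inputs. We also make them almost orthogonal, which forces each label to move many predictions. The first lemma is a standard use of \v Sid\'ak's inequality, in the manner of \cite{GLU89}.

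\begin{lemma}[Almost orthogonal vectors]\label{lem:vec}
For all integers $l,r\ge1$, there are unit vectors $\nu_1,\ldots,\nu_{lr}$ in $\R^l$ such that
\[
|\langle\nu_a,\nu_{a'}\rangle|\le\mu:=\sqrt{8\ln(8r)/l}\qquad\text{for }a\ne a'.
\]
\end{lemma}

{\bfseries Proof}

Suppose that fewer than $lr$ vectors have been chosen. Let $\theta$ be standard Gaussian in $\R^l$ and $t=\sqrt{2\ln(8r)}$. By Theorem \ref{th:sidak}, all the inequalities $|\langle\theta,\nu_a\rangle|\le t$ hold with probability at least $(1-\frac1{8r})^{lr}\ge e^{-l/4}$. By Chernoff's bound, $\Pr(\|\theta\|^2\le l/4)\le(e^{3/4}/4)^{l/2}<e^{-l/4}$. Hence some $\theta$ satisfies these inequalities and $\|\theta\|>\sqrt l/2$. Take $\theta/\|\theta\|$ as the next vector.

$\Box$

Both lower bounds use the following construction. Put $\eta=100\eps\le1/2$ and $r=\lceil10^7K\rceil$, and fix an integer $1\le l\le V$. Choose $\lfloor V/l\rfloor$ mutually orthogonal subspaces of $\R^V$ of dimension $l$, called blocks. In each block, place the $lr$ vectors of Lemma \ref{lem:vec}. This gives unit vectors $\nu_1,\ldots,\nu_N$, where
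\begin{equation}\label{eq:N}
N=\lfloor V/l\rfloor\,lr\ge rV/2\ge500\,n\eta^2.
\end{equation}
Let $X$ be uniform on the points $x_a=a\nu_a$, $a\in[N]$. The factor $a$ only serves to make them distinct. Let $\theta$ be standard Gaussian in $\R^V$, and put
\[
g_a=\langle\theta,\nu_a\rangle,\qquad\sigma(t)=\tfrac12\max\{-1,\min\{1,t\}\}.
\]

Let $g$ be a standard normal variable. We have $|g-2\sigma(g)|=(|g|-1)_+$, and numerically $\E|g|-2\E(|g|-1)_+>0.46$. Consequently, for any random variables $f_a\in[-1,1]$,
\begin{equation}\label{eq:corr}
\frac1N\sum_a\E f_a\sigma(g_a)\ge\E|\sigma(g)|-\tau
\quad\Longrightarrow\quad
\frac1N\sum_a\E f_ag_a\ge0.46-2\tau.
\end{equation}

\begin{theorem}[One deleted observation]\label{th:one}
Assume $\mathcal H$ and let $\CC$ be the class of halfspaces in $\R^V$. For every $n$, every algorithm with $\mathcal E_n(\Phi)\le\eps$ satisfies
\[
\beta_n(\Phi)\ge\frac c{n\eps}\sqrt{\frac V{\ln(2K)}}.
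\]
\end{theorem}

{\bfseries Proof}

Take $l=V$. Given $\theta$, draw $\D_n$ from the law with $\E[Y\mid X=x_a]=\eta\sigma(g_a)$. Put $f_a=\Phi(x_a,\D_n)$. Comparing $\Phi$ with the halfspace of normal $\theta$ gives the premise of (\ref{eq:corr}) with $\tau=2\eps/\eta=0.02$.

Write $X_i=x_{a_i}$ and define
\[
\rho_i=\frac{Y_i\eta\sigma'(g_{a_i})}{1+Y_i\eta\sigma(g_{a_i})}.
\]
We have $|\rho_i|\le\eta$, and $\rho_i$ is centred given $\theta$, $X_i$ and the other observations. The gradient in $\theta$ of the log-likelihood is $\sum_i\rho_i\nu_{a_i}$. By (\ref{eq:corr}) and (\ref{eq:gauss}),
\[
0.42\le\frac1N\sum_a\E f_ag_a=\frac1N\sum_a\sum_i\E\big[f_a\rho_i\langle\nu_a,\nu_{a_i}\rangle\big].
\]
For each $a$, the terms with $a_i=a$ add up to at most
\[
\E\Big|\sum_i\rho_i1_{\{a_i=a\}}\Big|\le\eta\sqrt{n/N}\le0.05,
\]
by (\ref{eq:N}). In the other terms, we may replace $f_a$ by $f_a-\Phi(x_a,\D_{-\{i\}})$, because $\rho_i$ is conditionally centred. After averaging over $a$, they contribute at most $2\eta\mu\,n\beta_n(\Phi)$. Thus $n\beta_n(\Phi)\ge0.18/(\eta\mu)$. The claim follows since $\ln(8r)\le C\ln(2K)$.

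$\Box$

To reach larger fractions $p$, we reverse the bias of the labels at one input in each block.

\begin{theorem}[Cross-validation weak stability]\label{th:lower}
Assume $\mathcal H$ and let $\CC$ be the class of halfspaces in $\R^V$. Let $\mathcal E_n(\Phi)\le\eps$, and let $\omega$ be a modulus such that $\E\Lambda_\omega\le1$ for every $\PP$. Then, for all $p\in[0,1]$, we have $\omega(p)\ge c\min\{p/\eps,1\}$ and
\[
\omega(p)\ge\frac c{\sqrt{\ln(2K)}}\min\Big\{\frac{\sqrt V\,p}\eps,\ \sqrt{\frac p{K\eps}},\ 1\Big\}.
\]
\end{theorem}

{\bfseries Proof}

Fix $1\le l\le V$. For $s\in\{-1,1\}^N$, let $\PP_s$ be the law with $\E[Y\mid X=x_a]=\eta s_a$. Let $f_a(s)$ be the mean of $\Phi(x_a,\D_n)$ under $\PP_s$. Given $\theta$, draw the signs $s_a$ independently, with means $\sigma(g_a)$. There are five steps.

\begin{enumerate}
\item \textbf{No input is learned from its own labels}

Suppose that $s$ and $s'$ differ only at $a$. By (\ref{eq:N}), the Kullback--Leibler divergence between $\PP_s^{\otimes n}$ and $\PP_{s'}^{\otimes n}$ is
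\[
\frac nN\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{2.2\,n\eta^2}N\le0.0044.
\]
Pinsker's inequality gives $|f_a(s)-f_a(s')|\le0.1$. Now let $q$ be a function of $(\theta,s_a)$ that is centred given $\theta$ and satisfies $\E|q|\le1$. Subtracting from $f_a$ the midpoint of its values at $s_a=\pm1$, we get
\begin{equation}\label{eq:self}
|\E f_a(s)q|\le0.05.
\end{equation}

\item \textbf{Accuracy forces transfers between inputs}

Comparing $\Phi$ with the halfspace of normal $\theta$ gives
\[
\frac1N\sum_a\E f_a(s)s_a\ge\E|\sigma(g)|-0.02.
\]
By (\ref{eq:self}) with $q=s_a-\sigma(g_a)$, the premise of (\ref{eq:corr}) holds with $\tau=0.07$. Put $\rho_a=s_a\sigma'(g_a)/(1+s_a\sigma(g_a))$. This variable is centred given $\theta$, and $|\rho_a|\le1$. By (\ref{eq:corr}) and (\ref{eq:gauss}),
\[
0.32\le\frac1N\sum_{a,a'}\langle\nu_a,\nu_{a'}\rangle\E f_a(s)\rho_{a'}.
\]
By (\ref{eq:self}), the diagonal contributes at most $0.05$. Hence
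\begin{equation}\label{eq:off}
\frac1N\sum_{a\ne a'}\langle\nu_a,\nu_{a'}\rangle\E f_a(s)\rho_{a'}\ge\frac14.
\end{equation}

\item \textbf{One sign per block moves many predictions}

Let $I$ contain one uniformly chosen index from each block, independently of $(\theta,s)$. Obtain $s'$ from $s$ by drawing the signs in $I$ again, given $\theta$. Given $(\theta,I)$, the vector $s'$ is independent of $\rho_{a'}$ for $a'\in I$. Each index lies in $I$ with probability $1/(lr)$. So (\ref{eq:off}) implies
\[
\frac1{4lr}\le\E\,\frac1N\sum_a\big(f_a(s)-f_a(s')\big)\sum_{a'\in I\setminus\{a\}}\langle\nu_a,\nu_{a'}\rangle\rho_{a'}.
\]
The blocks are orthogonal, so the inner sum has at most one nonzero term. Its absolute value is at most $\mu$. Therefore
\begin{equation}\label{eq:move}
\E\,\frac1N\sum_a|f_a(s)-f_a(s')|\ge\frac1{4lr\mu}.
\end{equation}

\item \textbf{Few observations carry this change}

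Given $(s,s',I)$, build $\D_n\sim\PP_s^{\otimes n}$ and $\D'_n\sim\PP_{s'}^{\otimes n}$ from the same inputs $X_i=x_{a_i}$ and the same uniform variables $U_i\in[0,1]$. Set $Y_i=1$ exactly when $U_i\le(1+\eta s_{a_i})/2$, and define $Y_i'$ likewise from $s'$. Let $W=\{i:Y_i\ne Y'_i\}$. The two learning sets agree outside $W$, so
\[
\frac1N\sum_a|\Phi(x_a,\D_n)-\Phi(x_a,\D'_n)|\le2\big(\Lambda_\omega(\D_n)+\Lambda_\omega(\D'_n)\big)\,\omega(|W|/n).
\]
Given $(s,s',I,\D_n)$, the probability that $i\in W$ is at most $2\eta1_{\{a_i\in I\}}$. Since $I$ is independent of $(s,\D_n)$,
\[
\E\big[|W|/n\,\big|\,s,\D_n\big]\le p_l:=\frac{2\eta}{lr}.
\]
The conditional Jensen inequality gives $\E[\Lambda_\omega(\D_n)\,\omega(|W|/n)]\le\omega(p_l)$. The same holds for $\D'_n$, because $(s,\D_n)$ and $(s',\D'_n)$ are exchangeable. The left side of (\ref{eq:move}) is thus at most $4\omega(p_l)$. With $\kappa=1/(16\sqrt{8\ln(8r)})$, we have shown that
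\begin{equation}\label{eq:pl}
\omega(p_l)\ge\frac\kappa{r\sqrt l}=\kappa\sqrt{\frac{p_l}{2\eta r}},\qquad l=1,\ldots,V.
\end{equation}

\item \textbf{Concavity gives all values of $p$}

First let $X$ be a nonzero constant and $\E Y=\pm\eta$. By accuracy, the two mean predictions differ by at least $1.96$. The coupling of step 4 gives $1.96\le4\omega(2\eta)$. By concavity and monotonicity,
\begin{equation}\label{eq:two}
\omega(p)\ge0.49\min\{p/(2\eta),1\},
\end{equation}
which is the first claim. For the second, there are three cases.
\begin{itemize}
\item If $p\le p_V$, then (\ref{eq:pl}) gives $\omega(p)\ge(p/p_V)\omega(p_V)\ge\kappa\sqrt Vp/(2\eta)$.
\item If $p_V\le p\le p_1$, take $l=\lceil p_1/p\rceil$. Then $p/2\le p_l\le p$, and (\ref{eq:pl}) gives $\omega(p)\ge\kappa\sqrt{p/(4\eta r)}$.
\item If $p\ge p_1$, then $p/(2\eta)\ge\sqrt{p/(2\eta r)}$, and (\ref{eq:two}) applies.
\end{itemize}
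It remains to substitute $\eta=100\eps$ and $r\le CK$.
\end{enumerate}

$\Box$

\subsection{Results for the H\"older coefficient}

The best coefficient that is compatible with learning is
\[
\lambda^\star_\alpha=\sup_{\CC}\ \inf_{\Phi:\,\mathcal E_n(\Phi)\le\eps}\ \sup_{\PP}\E\Lambda_\alpha,
\]
where $\CC$ ranges over the classes of VC dimension $V$ that satisfy $\mathcal H$.

\begin{corollary}[Optimal coefficient]\label{cor}
Let $0<\alpha\le1$, $0<\eps\le1/200$ and $n\ge8C_1^2V/\eps^2$. Then
\[
\frac c{\eps^\alpha}\max\Big\{1,\frac{V^{\alpha-1/2}}{K^{1-\alpha}\sqrt{\ln(2K)}}\Big\}
\le\lambda^\star_\alpha\le
\frac C{\eps^\alpha}\max\{1,V^{\alpha-1/2}\}.
\]
In particular, the two sides have the same order when $K$ is bounded, and for every such $n$ when $\alpha\le1/2$.
\end{corollary}

{\bfseries Proof}

For $t\ge0$, we have $\min\{\sqrt Vt,\sqrt t,1\}\le\max\{1,V^{\alpha-1/2}\}\,t^\alpha$. To see this, take a weighted geometric mean of the first two terms if $\alpha\ge1/2$, and of the last two otherwise. Theorem \ref{th:upper} with $m=\lceil C_1^2V/\eps^2\rceil$ then gives the upper bound.

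For the lower bound, let $\Phi$ be accurate for halfspaces and let $\lambda>\sup_\PP\E\Lambda_\alpha$. Apply Theorem \ref{th:lower} to $\omega(p)=\lambda(2p)^\alpha$. Use its first inequality at $p=\eps$ and its second at $p=\eps/(KV)$.

$\Box$

Two known arguments place this result among the other notions of \cite{COR10}.

\begin{remark}[Sure stability]
The failure probability in Theorem \ref{th:upper} cannot be removed. Suppose that $\Lambda_\omega\le1$ almost surely for every $\PP$. Fix a learning set and an input $x$. Let $\PP$ charge every observation of this set, and let its mass at $x$ tend to one. Then $|\Phi(x,\D_{-W})-\Phi(x,\D_n)|\le2\omega(|W|/n)$, which is uniform stability.

The argument for uniform stability \cite{DwF18,DF20} now applies. Let $X$ be uniform on $V$ shattered points, with label means $\eta s_a$. Average the accuracy condition over $s$. This yields an index $a$ and vectors $s,s'$, differing only at $a$, with $|f_a(s)-f_a(s')|\ge1.96$. The coupled learning sets differ in $n\eta/V$ places on average, so $\omega(\eta/V)\ge0.49$. Sure stability therefore requires $\lambda\ge c(V/\eps)^\alpha$.
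\end{remark}

\begin{remark}[A fixed training set]
Let $m\le n/4$, and let $W$ be fixed in advance with $p\le1/2$. For each $x$, the prediction $\Phi_m(x,\D_j)$ is a $U$-statistic $U_j$ with kernel bounded by $1$. For $j>2m$, Theorem \ref{th:ustat} gives
\[
\operatorname{Var}U_{j-1}-\operatorname{Var}U_j\le\frac1j\max_{k\ge1}k\Big(\frac m{j-1}\Big)^k=\frac m{j(j-1)}.
\]
Summing over $n(1-p)<j\le n$ shows that $\E\,d_1(\psi_{-W},\psi_n)\le\sqrt p$. So, for $\alpha=1/2$, the coefficient in the mean is bounded by an absolute constant. By Corollary \ref{cor}, taking the supremum over training sets raises it to order $\eps^{-1/2}$.
\end{remark}

To summarize:
\begin{itemize}
\item Every VC class can be learned, with a sample of optimal order, by an algorithm that is cross-validation strongly stable for $d_1$. No condition on $\PP$ is needed.
\item At this sample size, the optimal modulus is $\omega^\star$. The predictor can withstand of the order of $\sqrt{nV}$ arbitrary deletions before a constant fraction of it changes. Uniform stability can guarantee only $\sqrt{n/V}$.
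\item At this sample size, a dimension-free coefficient exists exactly when $\alpha\le1/2$.
\item For $\alpha=1$, the optimal coefficient is $\sqrt V/\eps$, up to a factor of order $\sqrt{\ln(2K)}$. This holds for hypothesis stability and for cross-validation strong stability alike. A coefficient of order $1/\eps$ requires a sample size exponential in $V$.
\item For $\alpha>1/2$, we have not determined the exact dependence on $K$. Also, $\Phi_m$ does not output an element of $\CC$, and we make no claim about its running time.
\end{itemize}

\section{Appendices}

\subsection{Inequalities}

\begin{theorem}[Rademacher averages; see \cite{VER18}, Section 8.3]\label{th:rad}
There is an absolute constant $C_0\ge1$ with the following property. If $\CC$ has VC dimension $V\ge1$, then for all inputs $x_1,\ldots,x_k$ and independent uniform signs $\tau_1,\ldots,\tau_k$,
\[
\E\max_{h\in\CC}\sum_{j=1}^k\tau_jh(x_j)\le C_0\sqrt{Vk}.
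\]
\end{theorem}

\begin{theorem}[\v Sid\'ak \cite{SID67}]\label{th:sidak}
If $(g_1,\ldots,g_k)$ is a centred Gaussian vector and $t\ge0$, then
\[
\Pr(\max_a|g_a|\le t)\ge\prod_a\Pr(|g_a|\le t).
\]
\end{theorem}

\subsection{Identities}

Let $\zeta$ have density $\frac12e^{-|t|}$, and let $\theta$ be standard Gaussian in $\R^V$. For bounded Lipschitz functions $w$ on $\R$ and $f$ on $\R^V$, integration by parts gives
\begin{gather}
\E w'(\zeta)=\E[\sgn(\zeta)w(\zeta)],\qquad\E[\zeta w(\zeta)]=\E[(1+|\zeta|)w'(\zeta)],\label{eq:laplace}\\
\E[\langle\theta,\nu\rangle f(\theta)]=\E\langle\nu,\nabla f(\theta)\rangle\qquad\text{for all }\nu\in\R^V.\label{eq:gauss}
\end{gather}

\begin{theorem}[Hoeffding \cite{HOE48}]\label{th:ustat}
Let $U_j$ be the $U$-statistic of the first $j$ terms of an i.i.d.\ sequence, for a bounded symmetric kernel of order $m$. There are numbers $w_1,\ldots,w_m\ge0$, whose sum is the variance of the kernel, such that
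\[
\operatorname{Var}U_j=\sum_{k=1}^mw_k\binom mk\Big/\binom jk\qquad\text{for all }j\ge m.
\]
Moreover, $\E(U_j-U_n)^2=\operatorname{Var}U_j-\operatorname{Var}U_n$ for $m\le j\le n$.
\end{theorem}

\end{document}
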